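\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\zeros}{\mathbf{0}}
\newcommand{\ones}{\mathbf{1}}

\title{On spurious local optima of rank proportional to the dimension in iterative maximum likelihood tomography with Pauli measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The maximum likelihood iteration of quantum tomography never increases the rank, so it fails when the starting rank is below the rank of the solution. We show that it can also fail when the starting rank is a constant fraction of the dimension. For complete six state tomography of $n\geq10$ qubits, with $N=2^n$, we construct states of rank two whose exact data give a spurious local maximum of the likelihood among states of rank at most $N/128+1$. An open set of starting points stays trapped near it under all nonnegative step sizes that do not decrease the likelihood. This rank is optimal up to the constant factor. For even $n\geq6$, an explicit dephased GHZ state has such a trap at rank $\binom{n}{n/2}+1$. In both examples the second eigenvalue has to be sufficiently small, depending on $n$, and it is this small component that is reconstructed incorrectly. The traps persist under sufficiently small perturbations of the data.
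\end{abstract}

\section{Introduction}

In quantum tomography a density matrix is estimated from the outcome frequencies of measurements. A widely used method is the maximum likelihood iteration \cite{Hradil,Lvovsky,Rehacek}. It can be run on a factor $X\in\C^{N\times r}$ of the density matrix $\rho=XX^*$ \cite{Shang,Oberender}, as in the approach of Burer and Monteiro \cite{BM}. If the state is known to have low rank, one would like to save work by choosing $r$ much smaller than $N$.

Oberender \cite{Oberender} showed that the iteration has spurious fixed points, and that it cannot reach the solution if the starting rank is below the rank of the solution \cite[Corollary 3.6]{Oberender}. In the homodyne experiments of that paper, all starting ranks at least as large as the true rank were successful. We ask how far the range of ranks at which the iteration can fail extends for the other measurement considered there, six state tomography, when it is applied to each of $n$ qubits.

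We determine the answer up to a constant factor. Already for true states of rank two and exact data, the iteration can fail on an open set of starting points of rank $N/128+1$, for every $n\geq10$ (Theorem \ref{thm:main}). The cause is a spurious local optimum, and by convexity there are none at rank $N$. We also give a simple explicit example of rank $\binom{n}{n/2}+1$ for even $n\geq6$ (Theorem \ref{thm:ghz}). For six qubits this is rank $21$ in dimension $64$. These are worst case results. The true states have a small second eigenvalue, and we do not estimate how small it must be or how large the set of failing starting points is.

\subsection{Setting and notation}

Let $N=2^n$, let $\calD$ be the set of $N\times N$ density matrices, and let $\calD^{\leq r}$ be the compact subset of those of rank at most $r$. An \emph{outcome} is a tensor product of $n$ normalized eigenvectors of Pauli matrices, taken up to a phase. The set of the $6^n$ outcomes is $\Omega_n$. The measurement operator
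\[
 (T\rho)_a=3^{-n}a^*\rho a,\qquad a\in\Omega_n,
\]
is injective and maps $\calD$ to probability vectors. Up to normalization it is the $n$-fold tensor power of the operator $T_2$ in \cite{Oberender}. For a probability vector $y$ put
\[
 \calF_y(\rho)=\sum_{a:\,y_a>0}y_a\ln\frac{y_a}{(T\rho)_a},\qquad
 \calH_y(\rho)=\sum_a\Big(\sqrt{y_a}-\sqrt{(T\rho)_a}\Big)^2 .
\]
The function $\calF_y:\calD\to[0,\infty]$ is continuous and equals the negative log-likelihood up to a constant. Its minimizers on $\calD$ are called \emph{solutions}. For exact data $y=T\sigma$ the only solution is $\sigma$. We use the standard inequalities \cite[Section 2.4]{Tsybakov}
\begin{equation}\label{eq:div}
 \tfrac14\|y-T\rho\|_1^2\leq\calH_y(\rho)\leq\calF_y(\rho)\leq\sum_a\frac{(y_a-(T\rho)_a)^2}{(T\rho)_a},
\end{equation}
with $0/0=0$. For bit strings, $|c|$ is the Hamming weight, $\dist$ is the Hamming distance, and $c_S$ is the restriction to a set $S$ of coordinates. The constant strings are $\zeros$ and $\ones$.

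\subsection{The iteration with restricted rank}

If $\calF_y(\rho)<\infty$, a step of size $t\in[0,1]$ replaces $\rho$ by
\[
 \Phi_t(\rho)=\frac{A\rho A}{\tr(A\rho A)},\qquad A=(1-t)I+tR(\rho),\qquad R(\rho)=T^*\Big(\frac{y}{T\rho}\Big).
\]
The standard iteration has $t=1$, and the diluted iteration of \cite{Rehacek} has $t=\epsilon/(1+\epsilon)$ with $\epsilon\geq0$. Since $\tr(R(\rho)\rho)=1$, the denominator is at least $\tr(A\rho)^2=1$. Hence $\Phi_t(\rho)$ is jointly continuous in $t$ and $\rho$ wherever $\calF_y$ is finite.

\begin{definition}
A \emph{trap of rank $r$} for the data $y$ is a relatively open set $U\subset\calD^{\leq r}$, on which $\calF_y$ is finite, such that
\begin{enumerate}
 \item the closure of $U$ contains no solution;
 \item $U$ contains a local minimizer of $\calF_y$ on $\calD^{\leq r}$ which is a fixed point of every $\Phi_t$;
 \item if $\rho\in U$, $t\in[0,1]$ and $\calF_y(\Phi_t(\rho))\leq\calF_y(\rho)$, then $\Phi_t(\rho)\in U$.
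\end{enumerate}
\end{definition}

A normalized Gaussian starting factor in $\C^{N\times r}$ lands in a trap with positive probability, and no monotone step size rule leads out of it. With exact line search, all accumulation points are then spurious fixed points. Indeed, the derivative of $\calF_y(\Phi_t(\rho))$ at $t=0$ is $-2\tr((R-I)\rho(R-I))$. If an accumulation point were not fixed, some step would strictly decrease $\calF_y$ there. By continuity, the same step would take a nearby iterate below the limit of the function values.

For random measurements satisfying suitable isometry or distributional assumptions, factorized methods have guarantees at small rank \cite{Kyrillidis,McRae1,McRae2}. In the other direction, Zhang \cite{Zhang1,Zhang2} constructed least squares problems with spurious local minima at every rank below the dimension, and O'Carroll, Srinivasa and Vijayaraghavan\footnote{See \cite{OCarroll}.} did so for Max-Cut relaxations at half the dimension. In those examples the measurement operator or the cost matrix is designed for the purpose. Here the operator is fixed and only the low rank state can be chosen. The segment of matrices in Lemma \ref{lem:segment} is modelled on Zhang's examples, and our task is to realize it with Pauli measurements. For least squares with low weight Pauli measurements, spurious minima of rank one were observed numerically in \cite{Kajisa}. Finally, the second sentence of \cite[Theorem 2]{AB} states that local minima of the factorized negative log-likelihood are global once $r$ is at least the rank of a solution. Our examples show that this requires further hypotheses.

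\section{An explicit example of a trap}

We begin with a general strategy, which reduces the construction of traps to linear algebra. It is then applied to a GHZ state.

\subsection{General strategy}

A trap arises whenever a sublevel set is disconnected.

\begin{lemma}\label{lem:trap}
Let $\sigma\in\calD^{\leq r}$, $y=T\sigma$ and $\theta>0$. Assume that $\{\rho\in\calD^{\leq r}:\calH_y(\rho)\leq2\theta\}$ is the disjoint union of compact sets $W$ and $W'$ with $\sigma\in W'$, and that $\calF_y(\hat\rho)<\theta$ for some $\hat\rho\in W$. Then $W$ contains a trap of rank $r$ for $y$, and for every probability vector $y'$ sufficiently close to $y$.
\end{lemma}

\begin{proof}
After a small perturbation of a factor of $\hat\rho$ we may assume that all entries of $T\hat\rho$ are positive. For $y'$ close to $y$ we then have $\calF_{y'}(\hat\rho)<\theta$. Moreover, $\calF_{y'}(\rho)\leq\theta$ implies $\calH_y(\rho)\leq2\theta$, by \eqref{eq:div} and the triangle inequality. Comparison with full rank states near $\sigma$ shows that $\min_{\calD}\calF_{y'}\to0$ as $y'\to y$. By \eqref{eq:div} and the injectivity of $T$, the solutions for $y'$ tend to $\sigma$. So they lie outside $W$ if $y'$ is close enough to $y$.

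Fix such a $y'$, write $\calF=\calF_{y'}$, and let $f=\min_W\calF<\theta$. For $0<\gamma<\theta-f$ the set
\[
 U_\gamma=\{\rho\in\calD^{\leq r}:\calF(\rho)<f+\gamma\}\setminus W'
\]
is relatively open, is contained in $W$, and contains all minimizers of $\calF$ on $W$. These are therefore local minimizers on $\calD^{\leq r}$. If $XX^*$ is one of them, the Lagrange condition on the sphere $\|X\|_F=1$ reads $RX=\lambda X$, and $\lambda=\tr(RXX^*)=1$. So it is fixed by every $\Phi_t$.

For small $\gamma$, no step leads from $U_\gamma$ into $W'$. Otherwise we could let $\gamma\to0$, and compactness and continuity would give a minimizer on $W$ that some $\Phi_t$ maps into $W'$. For such $\gamma$, a step from $U_\gamma$ that does not increase $\calF$ ends in $U_\gamma$.
\end{proof}

Outcomes of probability zero are far more sensitive to a small admixture than the other outcomes. This effect is familiar from adaptive tomography \cite{Mahler}, and we use it to single out a part of the measurement. Let $\sigma_0\in\calD$ have rank $s-1$ and put
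\[
 Z=\{a\in\Omega_n:\sigma_0a=0\},\qquad V=\operatorname{span}Z .
\]
Let $P$ be the orthogonal projection onto $V$ and let $\phi\in V$ be a unit vector. For $0<\delta<1$ the state
\[
 \sigma_\delta=(1-\delta)\sigma_0+\delta\phi\phi^*
\]
has rank $s$. The matrices of rank at most $\ell$ which the outcomes in $Z$ cannot tell apart from $\phi\phi^*$ form the set
\begin{equation}\label{eq:feasible}
 \calE_\ell=\{\tau\succeq0:\ \ran\tau\subseteq V,\ \rank\tau\leq\ell,\ a^*\tau a=|a^*\phi|^2\text{ for all }a\in Z\}.
\end{equation}

\begin{lemma}\label{lem:mask}
Assume that $\calE_\ell$ has an isolated point $\tau_*\neq\phi\phi^*$ of rank $\ell$, and let $r=s-1+\ell$. Then for all sufficiently small $\delta$ there is a trap of rank $r$ for $T\sigma_\delta$, and for all data sufficiently close to $T\sigma_\delta$. Its elements $\rho$ have rank exactly $r$ and satisfy, uniformly as $\delta\to0$,
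\[
 \|\rho-\sigma_\delta\|=O(\delta^{3/4}),\qquad P\rho P=\delta(\tau_*+o(1)).
\]
\end{lemma}

\begin{proof}
Let $y=T\sigma_\delta$ and $L_\delta=\{\rho\in\calD^{\leq r}:\calH_y(\rho)\leq\delta^{3/2}\}$. We claim that the distance from $P\rho P/\delta$ to $\calE_\ell$ tends to zero uniformly on $L_\delta$.

Consider a sequence $\delta\to0$ and points $\rho\in L_\delta$. For $a\in Z$ we have $y_a=3^{-n}\delta|a^*\phi|^2$, so
\[
 \sqrt{a^*(P\rho P/\delta)a}=|a^*\phi|+O(\delta^{1/4}).
\]
As $Z$ spans $V$, the matrices $P\rho P/\delta$ are bounded. Each of their accumulation points satisfies all conditions in \eqref{eq:feasible}, except possibly the rank bound.

By \eqref{eq:div} and injectivity, $\|\rho-\sigma_\delta\|=O(\delta^{3/4})$. Let the columns of $J$ be an orthonormal basis of $\ran\sigma_0$. Then $(J^*\rho J)^{-1}$ is bounded, and $P\rho J=O(\delta^{3/4})$ because $P\sigma_\delta J=0$. The Schur complement
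\[
 \rho'=\rho-\rho J(J^*\rho J)^{-1}J^*\rho
\]
has rank $\rank\rho-(s-1)\leq\ell$, and $P\rho'P=P\rho P+O(\delta^{3/2})$. This gives the rank bound and proves the claim.

Since $\tau_*$ is isolated, for small $\delta$ the set $L_\delta$ splits into two compact sets. On the first, $W$, the matrices $P\rho P/\delta$ tend to $\tau_*$. On the second, $W'$, they stay away from $\tau_*$, and $\sigma_\delta\in W'$. On $W$ we also have $P\rho'P/\delta\to\tau_*$, which forces $\rank\rho=r$.

Finally, let $\hat\rho=(1-\delta\tr\tau_*)\sigma_0+\delta\tau_*$. On $Z$ we have $T\hat\rho=y$. Outside $Z$ the entries of $T\hat\rho$ are bounded away from zero and differ from those of $y$ by $O(\delta)$. Hence $\calF_y(\hat\rho)=O(\delta^2)$ by \eqref{eq:div}, and $\hat\rho\in W$. Now apply Lemma \ref{lem:trap} with $2\theta=\delta^{3/2}$.
\end{proof}

\subsection{The measurement in the magic basis}

We need vectors that are orthogonal to many outcomes. Let $e_0,e_1\in\C^2$ be the states with Bloch vectors $\pm(1,1,1)/\sqrt3$, the magic states of \cite{BK}. Seen from this axis, the six Pauli eigenstates form two antipodal equilateral triangles. Put $\omega=e^{2\pi i/3}$ and $\alpha_h=\big((1+(-1)^h/\sqrt3)/2\big)^{1/2}$. With a suitable choice of phases, which we fix from now on, the six outcomes are
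\[
 \alpha_he_0+(-1)^h\omega^{-m}\alpha_{1-h}e_1,\qquad h\in\{0,1\},\ m\in\Z_3 .
\]
The phases can be chosen such that all these vectors, including $e_0$ and $e_1$, have algebraic entries.

On $k$ qubits, the outcomes $a=a(h,m)$ are indexed by $h\in\{0,1\}^k$ and $m\in\Z_3^k$. For $e_c=e_{c_1}\otimes\dots\otimes e_{c_k}$ and $q=\alpha_1/\alpha_0\in(0,1)$ we get
\begin{equation}\label{eq:amp}
 a^*e_c=\alpha_0^k\,q^{\dist(c,h)}(-1)^{c\cdot h}\omega^{c\cdot m}.
\end{equation}
Let $w=\lfloor k/2\rfloor$. The \emph{slice} $\Sigma=\{a(h,m):|h|=w\}$ is the disjoint union of the sets
\[
 Z_j=\{a(h,m):|h|=w,\ m_1+\dots+m_k=j\},\qquad j\in\Z_3 .
\]
By \eqref{eq:amp} there are multiples $f_0$ of $e_\zeros$ and $f_1$ of $e_\ones$ with $a^*f_0=1$ and $a^*f_1=\omega^{m_1+\dots+m_k}$ on $\Sigma$. We define
\[
 u_j=\omega^{-j}f_0-\omega^jf_1,\qquad\text{so that}\qquad u_0+u_1+u_2=0 .
\]

\begin{lemma}\label{lem:zeros}
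The outcomes orthogonal to $u_j$ are exactly those in $Z_j$, and $|a^*u_j|^2=3$ on $\Sigma\setminus Z_j$. Every vector orthogonal to $Z_j$ is a multiple of $u_j$.
\end{lemma}

\begin{proof}
Outside $\Sigma$ we have $|a^*f_1/a^*f_0|=q^{2(w-|h|)}\neq1$, so $a^*u_j\neq0$. On $\Sigma$ the values follow from the definition.

For the last statement fix $h$ with $|h|=w$. Two characters $m\mapsto\omega^{c\cdot m}$ and $m\mapsto\omega^{c'\cdot m}$ are proportional on the coset $\sum_im_i=j$ if $c-c'\in\Z_3\ones$, and orthogonal on it otherwise. For distinct bit strings the first case occurs only if $\{c,c'\}=\{\zeros,\ones\}$. So by \eqref{eq:amp}, a vector orthogonal to $Z_j$ lies in the span of $f_0$ and $f_1$. It is then a multiple of $u_j$.
\end{proof}

There is a similar expansion for a matrix $\Delta=\sum\Delta_{c,c'}e_ce_{c'}^*$. We group its entries by the \emph{pattern} $d=c-c'\in\Z_3^k$. Let $S=S(d)$ be the set of coordinates where $d$ vanishes. Outside $S$ the pattern determines $c$ and $c'$, and on $S$ they agree. The entries with pattern $d$ thus form a function $\Delta^d$ of $c_S\in\{0,1\}^S$. From \eqref{eq:amp},
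\begin{equation}\label{eq:form}
 a^*\Delta a=\alpha_0^{2k}(-1)^{|h|}\sum_{d\in\Z_3^k}\omega^{d\cdot m}\,q^{k-|S|}(-1)^{|h_S|}(B_S\Delta^d)(h_S),
 \qquad B_S=\begin{pmatrix}1&q^2\\q^2&1\end{pmatrix}^{\otimes S}.
\end{equation}
The matrices $B_S$ are positive definite.

\subsection{A dephased GHZ state}

Now let $k=n$ be even, so that $w=n/2$, and put
\begin{equation}\label{eq:ghz}
 \psi=\frac{e_\zeros-(-1)^we_\ones}{\sqrt2},\qquad
 \phi=\frac{e_\zeros+(-1)^we_\ones}{\sqrt2},\qquad
 \Pi=\sum_{|c|=w}e_ce_c^* .
\end{equation}
The vector $\psi$ is a multiple of $u_0$. Our candidate for $\tau_*$ is a multiple of $\Pi$. As in the rigidity theory of frameworks and of matrix completion \cite{AR,SC}, we show that it is isolated by excluding infinitesimal motions.

\begin{lemma}\label{lem:rigid}
Let $n\geq6$ be even. If $\Delta$ is hermitian, $\Delta\psi=0$, $(I-\Pi)\Delta(I-\Pi)=0$, and $a^*\Delta a=0$ for all $a\in Z_0$, then $\Delta=0$.
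\end{lemma}

\begin{proof}
Fix a pattern $d$. For $l\in\Z_3$ let $S_l=\{i:d_i=l\}$, $n_l=|S_l|$ and $D_l=\Delta^{d-l\ones}$. For $x\in\{0,1\}^{S_l}$ put
\[
 g_l(x)=q^{n-n_l}(-1)^{|x|}(B_{S_l}D_l)(x).
\]
The patterns that give the same character as $d$ on $\{\sum_im_i=0\}$ are exactly the three patterns $d-l\ones$. So \eqref{eq:form} yields
\begin{equation}\label{eq:three}
 g_0(h_{S_0})+g_1(h_{S_1})+g_2(h_{S_2})=0\qquad\text{whenever }|h|=w .
\end{equation}
The entry $D_l(x)$ belongs to two strings of weights $|x|+n_{l+1}$ and $|x|+n_{l+2}$. By assumption it vanishes unless one of these equals $w$, that is,
\begin{equation}\label{eq:support}
 D_l(x)=0\quad\text{unless}\quad|x|\in\{w-n_{l+1},\,w-n_{l+2}\}.
\end{equation}
We show that $D_0=D_1=D_2=0$, distinguishing three cases.

\emph{Case 1: one of the sizes exceeds $w$}, say $n_0>w$. Then $n_1+n_2<w$, and \eqref{eq:support} gives $D_1=D_2=0$. Every $x$ in the support of $D_0$ extends to a string of weight $w$, by filling $S_1$ or $S_2$ with ones. By \eqref{eq:three}, $B_{S_0}D_0$ vanishes on the support of $D_0$. Thus $D_0^*B_{S_0}D_0=0$ and $D_0=0$.

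\emph{Case 2: $1\leq n_l\leq w$ for all $l$.} Now every string on $S_l$ extends to one of weight $w$. By \eqref{eq:three}, $g_l(x)$ depends only on $|x|$, and we regard $g_l$ as a function on $\{0,\dots,n_l\}$. Let $0\leq j\leq n_0-2$. Since $n_0\leq w\leq n_1+n_2$, there are $0\leq j_1<n_1$ and $0\leq j_2<n_2$ with $j+j_1+j_2=w-2$. We apply \eqref{eq:three} to the weights
\[
 (j+2,j_1,j_2),\quad(j+1,j_1+1,j_2),\quad(j+1,j_1,j_2+1),\quad(j,j_1+1,j_2+1)
\]
and find
\[
 g_0(j+2)-g_0(j+1)=g_1(j_1+1)-g_1(j_1)=g_0(j+1)-g_0(j).
\]
So $g_0$ is affine, and by symmetry all $g_l$ are. Moving a single one of $h$ from one set $S_l$ to another shows that they have a common slope.

The functions $(-1)^{|x|}$ and $(-1)^{|x|}(n_l-2|x|)=\sum_i\prod_{i'\neq i}(-1)^{x_{i'}}$ are eigenvectors of $B_{S_l}$. Therefore $(-1)^{|x|}D_l(x)$ is also affine in $|x|$, and it is constant exactly if the common slope is zero.

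Conditions \eqref{eq:three} and \eqref{eq:support} are symmetric in the three sets, so assume $n_0\geq n_1\geq n_2$. If $n_0\geq3$, then \eqref{eq:support} makes $D_0$ vanish at two different weights. Otherwise $n=6$ and all $n_l=2$, and $D_0$ vanishes at the weights $0$ and $2$. In both cases $D_0=0$, and the common slope is zero. Next, $n_1\geq w/2>1$, so $D_1$ vanishes at one of at least three weights. As $|D_1|$ is constant, $D_1=0$. Then \eqref{eq:three} gives $g_2=0$ and $D_2=0$.

\emph{Case 3: the sizes are $w,w,0$.} After adding a multiple of $\ones$ to $d$ we have $S_2=\emptyset$. Let $c$ and $\bar c$ be the indicator strings of $S_1$ and $S_0$. By \eqref{eq:support} only five entries are involved. With $j=|h_{S_0}|$, equation \eqref{eq:three} becomes
\[
 q^w(-q^2)^j\big(\Delta_{c,\zeros}+(-1)^w\Delta_{c,\ones}\big)
 +q^{3w}(-q^{-2})^j\big(\Delta_{\ones,\bar c}+(-1)^w\Delta_{\zeros,\bar c}\big)
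 +q^n\Delta_{\bar c,c}=0
\]
for $j=0,\dots,w$. The numbers $-q^2$, $-q^{-2}$ and $1$ are distinct, so all three coefficients vanish. This means $e_c^*\Delta\phi=\phi^*\Delta e_{\bar c}=\Delta_{\bar c,c}=0$. Together with $\Delta\psi=0$ and $\psi^*\Delta=0$, it shows that all five entries are zero.
\end{proof}

\begin{theorem}\label{thm:ghz}
Let $n\geq6$ be even and let $\psi,\phi$ be as in \eqref{eq:ghz}. There is $\delta_n>0$ such that for $0<\delta<\delta_n$ the exact data of
\[
 \sigma_\delta=(1-\delta)\psi\psi^*+\delta\phi\phi^*,
\]
and all sufficiently close data, have a trap of rank $\binom{n}{n/2}+1$. The states in this trap satisfy $\phi^*\rho\phi=o(\delta)$ as $\delta\to0$.
\end{theorem}

\begin{proof}
We use Lemma \ref{lem:mask} with $\sigma_0=\psi\psi^*$ and $\ell=\binom nw$. By Lemma \ref{lem:zeros}, $Z=Z_0$ and $V=\psi^\perp$. By \eqref{eq:amp}, both $|a^*\phi|^2$ and $a^*\Pi a$ are positive constants on $Z_0$. So a positive multiple $\tau_*$ of $\Pi$ belongs to $\calE_\ell$.

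Suppose that a sequence of points $\tau\in\calE_\ell\setminus\{\tau_*\}$ converges to $\tau_*$. Eventually the block $\Pi\tau\Pi$ has rank $\ell$, so its Schur complement in $\tau$ is zero. This gives $(I-\Pi)\tau(I-\Pi)=O(\|\tau-\tau_*\|^2)$. Any accumulation point of $(\tau-\tau_*)/\|\tau-\tau_*\|$ is then a nonzero matrix satisfying the assumptions of Lemma \ref{lem:rigid}, which is impossible. Hence $\tau_*$ is isolated. The last statement follows from $\Pi\phi=0$.
\end{proof}

Here $\delta$ is the probability of a phase flip of the GHZ state, so a trapped reconstruction misses almost all of the dephasing.

\section{Traps of rank proportional to the dimension}

The rank in Theorem \ref{thm:ghz} is of order $N/\sqrt n$. We now remove the factor $\sqrt n$. We first show that two slices with different axes determine every matrix. Seven additional qubits then allow us to place both slices in the zero set of one vector.

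\subsection{Two slices determine a matrix}

Let $G=\operatorname{diag}(1,-1)^{\otimes k}$ in the computational basis. This matrix permutes the outcomes, and on each qubit it turns the axis $(1,1,1)$ into $(-1,-1,1)$.

\begin{lemma}\label{lem:complete}
If a $2^k\times2^k$ matrix $\Delta$ satisfies $a^*\Delta a=0$ for all $a\in\Sigma\cup G\Sigma$, then $\Delta=0$.
\end{lemma}

\begin{proof}
Write $\Delta=\sum_{A\subseteq\{1,\dots,k\}}\Delta_A\otimes I$, where $\Delta_A$ is a linear combination of tensor products of traceless matrices on the qubits in $A$. Assume $\Delta\neq0$ and choose a largest set $A$ with $\Delta_A\neq0$. Expand $\Delta_A$ in products of
\[
 M_0=e_0e_0^*-e_1e_1^*,\qquad e_0e_1^*,\qquad e_1e_0^* .
\]
We claim that in every product with nonzero coefficient, more than half of the factors equal $M_0$.

Suppose that such a product has $p$ off-diagonal factors and has $M_0$ on a set $E$ with $|E|\leq p$. In particular $|E|\leq w\leq k-w$. Let $d$ be its pattern and $S=S(d)$, so that $|S|=k-p$. On $\Sigma$ the index $m$ is unrestricted. So by \eqref{eq:form} the function $f=B_S\Delta^d$ vanishes at all $x\in\{0,1\}^S$ with $w-p\leq|x|\leq w$.

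The diagonals $(1,1)$ of $I$ and $(1,-1)$ of $M_0$ are the eigenvectors of each factor of $B_S$. Hence, as a multilinear polynomial in the variables $(-1)^{x_i}$, the function $f$ has a nonzero coefficient at $E$. By the choice of $A$ it has degree $|E|$. It follows that the alternating sum of $f$ over any subcube with free coordinates $E$ is nonzero.

Choose such a subcube with $\max(0,w-p)$ ones on $S\setminus E$. This is possible since $|E|\leq k-w$. Because $|E|\leq\min(p,w)$, all its points have weight between $w-p$ and $w$. So $f$ vanishes on it, and this contradiction proves the claim.

Applied to $G\Delta G$, the claim gives the same conclusion for the matrix $M_1$ obtained by conjugating $M_0$ with $\operatorname{diag}(1,-1)$. The matrices $M_0$ and $M_1$ are linearly independent. Complete them to a basis $M_0,M_1,M_2$ of the traceless matrices and expand $\Delta_A$ in this basis. In each product that occurs, more than half of the factors equal $M_0$ and more than half equal $M_1$. This is impossible.
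\end{proof}

\subsection{The construction}

Let $k\geq3$, $K=2^k$ and $n=k+7$. We call the first three qubits the \emph{layer} and the next four the \emph{address}, and use the computational basis for them. A \emph{node} is a pair of a layer and an address. A vector $x\in\C^N$ consists of one block $x(\nu)\in\C^K$ for each of the $128$ nodes $\nu$.

On one qubit the six functionals $a^*$ are, up to nonzero factors, $(1,0)$, $(0,1)$ and $(1,\zeta)$ with $\zeta^4=1$. Such factors do not affect \eqref{eq:feasible}. We can therefore identify the outcomes in $\Omega_n$ with the functionals
\begin{equation}\label{eq:face}
 x\mapsto\sum_{\nu\in Q}\zeta_\nu\,a^*x(\nu),
\end{equation}
where $a\in\Omega_k$, $Q$ is a face of the cube $\{0,1\}^7$, and $(\zeta_\nu)$ is a tensor product of vectors $(1,\zeta)$.

Number the addresses by $b=1,\dots,16$ along a Gray code, so that consecutive addresses differ in one bit. Any two addresses that differ in one bit then have numbers of opposite parity. We give them the labels
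\[
\begin{array}{c|cccccccccc}
 b&1&2&3&4&5&6&7&8&9&10,\dots,16\\\hline
 \iota_b&0&0&0&0&0&1&1&1&1&1\\
 j_b&1&2&0&0&0&0&0&0&2&1\\
 z_b&1&1&1&i&-1&-1&i&1&1&1
\end{array}
\]
and put
\[
 p_b=z_bG^{\iota_b}u_{j_b+1},\qquad p_b'=-z_bG^{\iota_b}u_{j_b+2},\qquad Y_b=G^{\iota_b}Z_{j_b}.
\]
The sets $Y_b$ cover $\Sigma\cup G\Sigma$. Since $p_b-p_b'=-z_bG^{\iota_b}u_{j_b}$, Lemma \ref{lem:zeros} gives
\begin{equation}\label{eq:pieces}
 a^*p_b=a^*p_b'\iff a\in Y_b,\qquad\text{and}\qquad|a^*p_b|^2=3\ \text{ for }a\in Y_b .
\end{equation}
Furthermore, for each $b<16$ there are $a\in\Omega_k$ and a fourth root of unity $\zeta$ with
\begin{equation}\label{eq:link}
 a^*p_b=\zeta\,a^*p_{b+1}\neq0 .
\end{equation}
To see this, note that consecutive labels differ in at most one entry. If they are equal or only $z$ changes, \eqref{eq:link} is clear. If $\iota$ changes, take a computational basis vector $a$ with $a^*p_b\neq0$. If $j$ changes, take $a$ orthogonal to the third of the vectors $G^{\iota_b}u_j$ and use that their sum is zero. The same argument proves \eqref{eq:link} for the vectors $p_b'$.

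Let $L_b=100$ for even $b$ and $L_b=010$ for odd $b$. At address $b$ we call the five layers
\[
 001,\quad000,\quad L_b,\quad110,\quad111
\]
\emph{active}. In this order they form an induced path in $\{0,1\}^3$. The other $48$ nodes are inactive. Let $\calC\subset\C^N$ be the subspace of all $x$ for which there are $v,v'\in\C^K$ and $\mu,\mu'\in\C$ such that, for all $b$,
\begin{equation}\label{eq:code}
\begin{aligned}
 x(001,b)&=v,&\qquad x(000,b)=x(L_b,b)&=v+\mu p_b,\\
 x(111,b)&=v',&x(110,b)&=v'+\mu'p_b' .
\end{aligned}
\end{equation}
The inactive blocks are arbitrary. We call the nodes in the two rows of \eqref{eq:code} the first and the second \emph{region}, and define the surjective linear map
\[
 \Lambda:\calC\to\C^K\oplus\C,\qquad\Lambda x=(v-v',\,\mu-\mu').
\]
Finally, let $\psi\in\ker\Lambda$ be a vector with $v=v'$ and $\mu=\mu'=1$, in which the entries of $v$ and of the inactive blocks are distinct positive integer powers of $\pi$. Together with $1$, these entries are linearly independent over the algebraic numbers. Let $Z$ be the set of outcomes orthogonal to $\psi$, and let $V$ be its span.

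\begin{lemma}\label{lem:structure}
The set $Z$ consists of the outcomes that vanish on all of $\calC$, together with one outcome for each $b$ and each $a\in Y_b$. The latter acts on $\calC$ as
\begin{equation}\label{eq:bridge}
 x\mapsto a^*(v-v')+(\mu-\mu')\,a^*p_b .
\end{equation}
The common kernel of the outcomes that vanish on $\calC$ is $\calC$, and $V^\perp=\ker\Lambda$.
\end{lemma}

\begin{proof}
Outcomes that vanish on $\calC$ belong to $Z$ because $\psi\in\calC$. Conversely, let \eqref{eq:face} vanish at $\psi$. Its coefficients are algebraic, so $Q$ contains no inactive node. The layers occurring in $Q$ thus form a vertex or an edge of the path above. If $L_b$ is among them, then $Q$ contains only one address, since $L_b$ is inactive at the neighbouring addresses. So either $Q$ lies in one region, or $Q=\{(L_b,b),(110,b)\}$.

If $Q$ lies in the first region, the outcome acts on $\calC$ as $(\sum_\nu\zeta_\nu)a^*v+\kappa\mu$ with an algebraic number $\kappa$. Vanishing at $\psi$ forces $\sum_\nu\zeta_\nu=\kappa=0$, so it vanishes on $\calC$. The same holds for the second region. In the remaining case the outcome acts as $a^*(v+\mu p_b)+\zeta a^*(v'+\mu'p_b')$. This vanishes at $\psi$ exactly if $\zeta=-1$ and $a^*p_b=a^*p_b'$. By \eqref{eq:pieces} we obtain the outcomes \eqref{eq:bridge}.

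Now let $x$ be annihilated by all outcomes that vanish on $\calC$. Edges with coefficients $(1,-1)$ and arbitrary $a$ show that $v=x(001,b)$ is independent of $b$ and that $x(000,b)=x(L_b,b)$. Next take the edge from $(001,b)$ to $(000,b)$ with the same coefficients and with $a$ orthogonal to $p_b$. By Lemma \ref{lem:zeros} we get $x(000,b)-v=\mu_bp_b$ for some $\mu_b\in\C$.

On the square $\{000,001\}\times\{b,b+1\}$ take the coefficients $(1,-1)\otimes(1,-\zeta)$, with $a$ and $\zeta$ from \eqref{eq:link}. This outcome vanishes on $\calC$, and its value at $x$ is $(\mu_b-\mu_{b+1})a^*p_b$. So all $\mu_b$ are equal. The same argument applies to the second region, and therefore $x\in\calC$.

It follows that $V^\perp$ consists of the vectors in $\calC$ that are annihilated by \eqref{eq:bridge}. For such a vector, comparing $b=3$ with $b=5$ gives $\mu=\mu'$. Then $v-v'$ is orthogonal to $Z_0$ and $Z_1$, so it is zero by Lemma \ref{lem:zeros}. Thus $V^\perp=\ker\Lambda$.
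\end{proof}

In particular, $\Lambda$ maps $\calC\cap V$ isomorphically onto $\C^K\oplus\C$. Let $\phi\in\calC\cap V$ be the unit vector with $\Lambda\phi=(0,\beta)$ for some $\beta>0$.

\begin{lemma}\label{lem:segment}
For this choice of $Z$ and $\phi$, the set $\calE_K$ consists of $\phi\phi^*$ and one other matrix, which has rank $K$.
\end{lemma}

\begin{proof}
Let $\tau$ satisfy the conditions in \eqref{eq:feasible} without the rank bound. The outcomes that vanish on $\calC$ are orthogonal to $\phi$, so they lie in the kernel of $\tau$. By Lemma \ref{lem:structure}, these conditions amount to $\ran\tau\subseteq\calC\cap V$. Hence $\tau$ corresponds bijectively to a positive semi-definite matrix of the same rank,
\[
 \beta^{-2}\Lambda\tau\Lambda^*=\begin{pmatrix}\Gamma&\eta\\\eta^*&\gamma\end{pmatrix}.
\]
By \eqref{eq:pieces} and \eqref{eq:bridge}, the remaining conditions are
\begin{equation}\label{eq:constraints}
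 a^*\Gamma a+2\operatorname{Re}\big(\overline{a^*p_b}\;a^*\eta\big)+3\gamma=3\qquad\text{for all }b\text{ and all }a\in Y_b .
\end{equation}
For $b=3,4,5$ we have $Y_b=Z_0$, and the vectors $p_b$ differ only by the factors $1,i,-1$. So $a^*\eta=0$ on $Z_0$, and $\eta$ is a multiple of $u_0$. In the same way, $b=6,7,8$ show that $\eta$ is a multiple of $Gu_0$. The vectors $e_\zeros,e_\ones,Ge_\zeros,Ge_\ones$ are the $k$-th tensor powers of four pairwise non-parallel vectors in $\C^2$. As $k\geq3$, they are linearly independent, and therefore $\eta=0$.

Now \eqref{eq:constraints} says that $a^*(\Gamma-3(1-\gamma)I)a=0$ on $\Sigma\cup G\Sigma$. By Lemma \ref{lem:complete}, the positive semi-definite solutions are exactly
\[
 \begin{pmatrix}3(1-\gamma)I&0\\0&\gamma\end{pmatrix},\qquad0\leq\gamma\leq1 .
\]
The value $\gamma=1$ corresponds to $\phi\phi^*$, the value $\gamma=0$ gives rank $K$, and all other values give rank $K+1$.
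\end{proof}

\begin{theorem}\label{thm:main}
Let $n\geq10$, $N=2^n$ and $2\leq s\leq N/4$. There is a state $\sigma$ of rank $s$ such that the exact data $T\sigma$, and all sufficiently close data, have a trap of rank
\[
 r=s-1+\frac N{128}.
\]
All states in this trap have rank exactly $r$. On the other hand, no data have a trap of rank $N$.
\end{theorem}

\begin{proof}
Use the construction with $k=n-7$, so that $K=N/128$. The space $\ker\Lambda$ contains all vectors supported on the inactive nodes, so its dimension is at least $48K>N/4$. Choose a state $\sigma_0$ of rank $s-1$ with $\psi\in\ran\sigma_0\subseteq\ker\Lambda$. Since $\ker\Lambda=V^\perp$, the outcomes in the kernel of $\sigma_0$ are exactly those in $Z$. By Lemma \ref{lem:segment} we can apply Lemma \ref{lem:mask} with $\ell=K$, and we take $\sigma=\sigma_\delta$ for a sufficiently small $\delta$.

For the last statement, $\calF_y$ is convex on $\calD^{\leq N}=\calD$, so every local minimizer with a finite value is a solution.
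\end{proof}

Because the traps persist for nearby data, they occur for an open set of true states of rank $s$. Neither the exact zeros nor the transcendental entries used in the proof are needed for the phenomenon itself.

\section{Conclusions}

A starting rank at least as large as the true rank is necessary for the maximum likelihood iteration, but it is far from sufficient. For six state tomography with exact data from states of rank two, the largest rank at which a trap can occur lies between $N/128+1$ and $N-1$ for all $n\geq10$. A rank threshold above which there are no traps for any such state can therefore save at most a constant factor over the full rank iteration. An optimality check such as the one in \cite[Theorem 3.5]{Oberender} remains relevant even if the rank has been overestimated by a wide margin.

Our traps lie close to the true state, and their error concerns its smallest nonzero eigenvalue and the corresponding eigenvector. We have not determined how often random starting points run into them. It also remains open whether the constant $1/128$ can be raised to $1-o(1)$, and whether homodyne tomography has traps of comparable rank.

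\end{document}
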